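# A sharp speed limit for the bilinear control of the Fokker–Planck equation to the ground state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation
$$u_t-u_{xx}+p(t)(\mu(x)u)_x=0$$
on $(0,1)$, with absorbing or perfectly reflecting walls. The profile $\mu$ is smooth with $\mu(0)\neq0$, and the scalar control $p$ is square integrable, of any size. Let $b_k$ be the Fourier coefficients of the action of the control on the ground state, and let $h$ be nonincreasing with $\lambda h(\lambda)/\log\lambda\to\infty$. Suppose that $|b_k|\gtrsim e^{-\lambda_kh(\lambda_k)}$, where $\lambda_k=k^2\pi^2$, and that the reverse bound holds for odd $k$ (absorbing walls) or even $k$ (reflecting walls).

If $\int^\infty h(\lambda)\,d\lambda/\lambda$ converges, the equation is locally exactly controllable to the ground state in any time. If it diverges, no other trajectory ever reaches the ground state, even when the linearized system is null controllable in every time. In that case, nearby states can be brought for good within relative distance $e^{-R}$ of the ground state in time $\frac1{\log2}\int_1^Rh(\lambda)\,d\lambda/\lambda+2$, and no other trajectory improves on this time by an amount that tends to infinity with $R$. If instead $\mu$ is symmetric, for instance constant, no other trajectory approaches the ground state faster than every exponential.

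## 1. Introduction

In [1, 2, 3], Alabau-Boussouira, Cannarsa and Urbani steer solutions of parabolic equations $u'+Au+p(t)Bu=0$ to the ground state solution by means of a scalar control $p$. The last of these papers allows $B$ to be unbounded. Its leading example is the Fokker–Planck equation
$$u_t-u_{xx}+p(t)(\mu(x)u)_x=0,\qquad x\in I=(0,1),\tag{1.1}$$
associated with the diffusion $dX_t=p(t)\mu(X_t)dt+\sqrt2\,dW_t$. Their method has two ingredients:

i) the Fourier coefficients $b_k$ of $B\varphi_1$, where $\varphi_1$ is the first eigenfunction, are bounded below by a negative power of the eigenvalues $\lambda_k$, so that the linearized system is null controllable in time $\tau$ with cost $e^{\nu/\tau}$;

ii) linear controls are applied on consecutive time intervals, and each of them essentially squares the distance to the ground state.

For absorbing walls, i) is verified in [3, Section 5.1] when $\mu(1)\ne\pm\mu(0)$ and no $b_k$ vanishes. This leaves out the simplest drift, $\mu\equiv1$, and every profile that is symmetric about $1/2$, for which half of the $b_k$ are zero. It also leaves out almost symmetric profiles, for which these coefficients are very small and each step of ii) takes longer. We ask whether repeated squaring is only a device of the proof, or whether it gives the true speed at which the ground state can be approached.

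We show that it gives the true speed for such profiles. Let $\mu$ be smooth with $\mu(0)\neq0$, let $h$ be nonincreasing with $\lambda h(\lambda)/\log\lambda\to\infty$, and set
$$\Theta(R)=\frac1{\log 2}\int_1^Rh(\lambda)\frac{d\lambda}{\lambda}.\tag{1.2}$$
We treat absorbing walls and also perfectly reflecting walls, which were left aside in [3]. For controls in $L^2(0,\infty)$ we prove the following.

a) Suppose that $|b_k|\lesssim e^{-\lambda_kh(\lambda_k)}$ for odd $k$ (absorbing walls) or even $k$ (reflecting walls), and that $\Theta(\infty)=\infty$. Then no other trajectory reaches the ground state. Moreover, along a sequence $R\to\infty$, each of them needs time $\Theta(R)-O(1)$ to settle within relative distance $e^{-R}$ of it (Theorem 3.1).

b) If these coefficients vanish, no other trajectory converges to the ground state superexponentially (Theorem 3.2).

c) If $|b_k|\gtrsim e^{-\lambda_kh(\lambda_k)}$ for all $k$, nearby states can be made to settle in time $\Theta(R)+2$. They reach the ground state exactly if $\Theta(\infty)<\infty$ (Theorem 3.3).

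The main results are a) and b). Statement c) is the iteration of [2, 3] with a new choice of time steps; see [10, 12] for related schemes. It shows that a) is sharp, including the constant $1/\log2$.

It is classical that fast decay of the $b_k$ produces a minimal time for the *linear* problem [7]. The obstruction in a) is nonlinear, and it persists when that minimal time is zero. In particular, the cost assumption in [3, Theorem 3.1] cannot simply be dropped.

The closest earlier results are the quadratic obstructions of Marbach [11] and Beauchard and Marbach [5] in small time, and of Nguyen and Tran [13] for the Burgers equation in any finite time. They concern systems whose linearization is not controllable, and they exhibit particular small states that small controls cannot steer to rest. Here neither the state nor the control is small, and the linearization may be controllable. From [13], which builds on work of Coron, Koenig and Nguyen [6], we borrow the idea of applying Parseval's identity with a weight equal to half the eigenvalue of the tested mode. The sign of the resulting symbol is established in [13] for two modes. We need estimates that are uniform along infinitely many modes and that remain valid at the parabolic scale near the final time. For controls of (1.1) that also depend on $x$, see [8].

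Section 2 contains the estimates, Section 3 the main results and their proofs, and Section 4 the applications. An a priori bound is proved in the Appendix.

## 2. Preliminaries

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the scalar product and norm of $L^2(I)$. Let $A=-\partial_x^2$ with Dirichlet conditions, $\lambda_k=k^2\pi^2$ and $\varphi_k=\sqrt2\sin k\pi x$. Throughout, $\mu\in C^\infty([0,1])$. Positive constants $c,C$ may change from line to line. They depend only on $\mu$ and $h$ unless we say otherwise.

### 2.1. The two boundary conditions

We consider (1.1) in two settings.

- **(Abs)** $u=0$ at $x=0,1$, and $u_0\in H^1_0(I)$. The ground state solution is $\psi(t)=e^{-\pi^2t}\varphi_1$.
- **(Ref)** $u_x-p\mu u=0$ at $x=0,1$, and $u_0\in L^2(I)$ with $\int_Iu_0=1$. The ground state solution is $\psi\equiv1$.

Both reduce to
$$v'+(A-\rho)v+p(t)(Bv+f)=0,\qquad v(0)\in H^1_0(I),\qquad f=B\phi,\tag{2.1}$$
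with the following data.

| | $v$ | $\rho$ | $Bv$ | $\phi(x)$ | $\varepsilon$ |
|---|---|---|---|---|---|
| (Abs) | $(e^{\pi^2t}u-\varphi_1)/(\pi\sqrt2)$ | $\pi^2$ | $(\mu v)_x$ | $\pi^{-1}\sin\pi x$ | $-1$ |
| (Ref) | $\int_0^x(u-1)$ | $0$ | $\mu v_x$ | $x$ | $1$ |

By [3, Proposition 2.4], if $p\in L^2(0,T)$ then (2.1) has a unique solution in $H^1(0,T;L^2)\cap L^2(0,T;D(A))\subset C([0,T];H^1_0)$. In case (Ref) we have $u_x-p\mu u=v_t$, so $u=1+v_x$ is the usual weak solution of the no-flux problem.

Set
$$b_k=\langle f,\varphi_k\rangle,\qquad \mathcal K=\{k\ge1:(-1)^k=\varepsilon\}.$$
If $\mu(1-x)=\mu(x)$, then $b_k=0$ for all $k\in\mathcal K$. The relative distance to the ground state and the *settling time* are
$$d(t)=\frac{\|u(t)-\psi(t)\|}{\|\psi(t)\|},\qquad \mathcal T(R)=\inf\{t_1\ge0:\ d(t)\le e^{-R}\text{ for all }t\ge t_1\},$$
with $\inf\emptyset=\infty$. In both settings, $c\|v\|\le d\le C\|v_x\|$.

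### 2.2. Rapidly decaying solutions

For the rest of Section 2 we assume that
$$\mu(0)\ne0,\qquad b_k=O(k^{-n})\ \text{ on }\mathcal K\ \text{ for every }n.\tag{H}$$
Rescaling $p$, we may take $\mu(0)=1$. For $k\in\mathcal K$,
$$\lambda_kb_k=\sqrt2\,k\pi\,(f(0)-\varepsilon f(1))-\langle f'',\varphi_k\rangle .$$
Hence $f(1)=\varepsilon f(0)$, that is, $\mu(1)=1$. The same argument then applies to $f''$. With $f_*=f''+\rho f$ we obtain
$$f(0)=1,\quad f(1)=\varepsilon,\quad f_*(1)=\varepsilon f_*(0),\quad \langle f_*,\varphi_k\rangle=(\rho-\lambda_k)b_k\ \ (k\in\mathcal K).\tag{2.2}$$

Let $\|p\|_{L^2(0,\infty)}\le1$, and let $v$ be *rapidly decaying*, meaning that $\|v(t)\|=O(e^{-\sigma t})$ for every $\sigma$. The energy inequality gives $e^{\sigma t}v\in L^2(0,\infty;H^1_0)$ for every $\sigma$.

Choose $\chi\in C_c^\infty(I)$ with $\langle f,\chi\rangle=1$. Then
$$p=-\tfrac{d}{dt}\langle v,\chi\rangle+\langle v,\chi''+\rho\chi\rangle-p\langle v,B^*\chi\rangle .$$
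So $Q(t)=-\int_t^\infty p$ is well defined, and $|Q(t)|\le C\|v(t)\|+C\int_t^\infty(1+|p|)\|v\|$. Thus $Q$ decays rapidly too, and Young's convolution inequality gives
$$\|e^{\sigma t}Q\|_{L^2(0,\infty)}\le C\|e^{\sigma t}v\|_{L^2(0,\infty;L^2)}\qquad(\sigma\ge1).\tag{2.3}$$
If $Q=0$ on $[t_0,\infty)$, then $v$ is a rapidly decaying free solution there, so it vanishes there. We shall also use
$$Q(t)^2\le2\|Q\|_{L^2(t,\infty)}.\tag{2.4}$$
The function $G=v+Qf$ satisfies
$$G_t=G_{xx}+\rho G-Qf_*-pBv,\qquad G(t,0)=Q(t),\quad G(t,1)=\varepsilon Q(t).\tag{2.5}$$

For $k\in\mathcal K$ put
$$\xi=k\pi,\qquad \sigma=\tfrac12(\xi^2-\rho),\qquad s=\sigma+\rho .$$
We call $\xi$, or the corresponding $\sigma$, *admissible* if $-\varepsilon\sin\sqrt s\ge\frac12$ and $\xi$ exceeds a large constant depending only on $\mu$. Since $\sqrt s=\xi/\sqrt2+o(1)$ and rotation by $\sqrt2\pi$ is irrational, the admissible $\xi$ form a sequence with bounded gaps.

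Let $|g|_\xi^2=\|g'\|^2+\xi^2\|g\|^2$ on $H^1(I)$, and let $|\cdot|_*$ be the dual norm on $H^{-1}(I)$. Let $\Pi_M$ be the orthogonal projection on the span of the $\varphi_j$ with $j\pi\le M$. For $M\ge\xi$,
$$\begin{gathered}\xi\|g\|_\infty^2\le2|g|_\xi^2,\qquad \|(1-\Pi_M)g\|\le C(\xi M)^{-1/2}|g|_\xi,\\ |g|_*\le\xi^{-1}\|g\|,\qquad |Bg|_*\le C\|g\|.\end{gathered}\tag{2.6}$$
The second bound follows from one integration by parts in $\langle g,\varphi_j\rangle$. In particular, $\xi Q^2\le2|G|_\xi^2$ and $\|v_x\|\le C|G|_\xi$.

### 2.3. A differential inequality

Extend $\mu$ to a function in $C_c^\infty(\mathbb R)$, with flow $\Phi_r$. Let $S_r$ be the group generated by $B$ on the line, namely $S_rg=\Phi_r'\,g\circ\Phi_r$ in case (Abs) and $S_rg=g\circ\Phi_r$ in case (Ref). Define
$$H(t,\cdot)=S_{Q(t)}(\phi+v(t))-\phi\qquad\text{on }I_t=\Phi_{-Q(t)}(I)=(\ell_0,1+\ell_1).$$
Since $\mu(0)=\mu(1)=1$, we have $\ell_i=-Q+O(Q^2)$. Since $H=S_Q(v+\phi-S_{-Q}\phi)$,
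$$H\circ\Phi_{-Q}=(1+O(Q))\,G+O(Q^2),\tag{2.7}$$
where both $O$ terms are estimated in $C^1([0,1])$. Note that $H$ does not depend on $\xi$.

For admissible $\xi$, set
$$\mathcal E=\int_0^\infty e^{2\sigma t}|G|_\xi^2\,dt,\qquad \mathcal L=\xi|b_k|\int_0^\infty e^{2\sigma t}|Q|\,dt,$$
$$\mathcal D=\xi^{-1}\Big|\int_{I_0}H(0,y)\sin\xi y\,dy\Big|+\|G(0,\cdot)\|^2+|Q(0)|^3 .$$
We also introduce the Hermitian form
$$J(g)=\|g'\|^2-s\|g\|^2-2\operatorname{Re}\Big(\overline{g(0)}\int_I\mu'g'\cos\xi x\,dx\Big)-C_0\big(|g(0)|^2+\xi^{-2}|g|_\xi^2\big).$$

**Proposition 2.1.** *There are $C_0,\delta_0>0$, independent of $\xi$, such that if $\xi\|Q\|_\infty\le\delta\le\delta_0$, then*
$$\int_0^\infty e^{2\sigma t}J(G)\,dt\le C\mathcal D+C\delta\,\mathcal E+\mathcal L .$$

*Proof.* The change of frame removes $p$ from the equation:
$$H_t=L_Q(H+\phi),\qquad L_r=S_r(\partial^2+\rho)S_{-r}=\partial_y(a_2\partial_y)+a_1\partial_y+a_0 .$$
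Here $a_2=(\Phi_r')^{-2}=1-2r\mu'+O(r^2)$, $a_1=O(r)$ and $a_0=\rho+O(r)$. As $L_0\phi=0$, we also have $L_r\phi=-rf_*+O(r^2)$. The boundary values are
$$H(t,\ell_0)=-\phi(\ell_0),\qquad H(t,1+\ell_1)=-\varepsilon\phi(\ell_1).$$

Let $\zeta(y)=\xi^{-1}\sin\xi y$, so that $\zeta(1+y)=\varepsilon\zeta(y)$. Define an even function $\Psi\in C^2(\mathbb R)$ by $\Psi(0)=0$ and
$$\Psi'(\phi(\ell))=\zeta(\ell)\qquad\text{for }|\ell|\le2\delta/\xi,$$
with $\Psi'$ continued affinely outside this range. Then $\Psi''=1+O(\delta^2)$ on $\mathbb R$, and $\eta=\zeta+\Psi'(H)$ vanishes at both ends of $I_t$. Put
$$\mathcal F(t)=\int_{I_t}\big(\zeta H+\Psi(H)\big)dy-\Gamma(\ell_1)+\Gamma(\ell_0),\qquad \Gamma(\ell)=\int_0^\ell(\Psi\circ\phi-\zeta\phi)=O(|\ell|^3).$$
The terms in $\Gamma$ cancel the contribution of the moving endpoints. Therefore, for almost every $t$,
$$\mathcal F'=\int_{I_t}\eta\,L_Q\phi-\int_{I_t}a_2\eta_yH_y+\int_{I_t}\eta\,(a_1H_y+a_0H).\tag{2.8}$$

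Write $e=|G|_\xi^2$. By (2.7), $|H\circ\Phi_{-Q}-G|_\xi\le C\delta\sqrt e$. A change of variables then gives
$$\int_{I_t}H_y^2=\|G_x\|^2+O(\delta e),\qquad \xi^2\int_{I_t}H^2=\xi^2\|G\|^2+O(\delta e),$$
$$\int_{I_t}\mu'H_y\cos\xi y\,dy=\int_I\mu'G_x\cos\xi x\,dx+O(\delta\sqrt e).$$
Let $\approx$ denote equality up to $O(Q^2+\xi^{-2}e+\delta e)$. Using (2.2) in the first line, we find
$$\begin{aligned}
\int\eta\,L_Q\phi&\approx-Q\int_I\zeta f_*=\sqrt2\,\sigma\xi^{-1}b_kQ,\\
-\int a_2\Psi''(H)H_y^2&\approx-\|G_x\|^2,\\
-\int(a_2-1)\zeta_yH_y&\approx2Q\int_I\mu'G_x\cos\xi x\,dx,\\
-\int\zeta_yH_y&\approx-\xi^2\int\zeta H,\\
\int\eta\,(a_1H_y+a_0H)&\approx\rho\int\zeta H+\rho\|G\|^2 .
\end{aligned}$$
In the fourth line, the boundary term is $\phi(\ell_1)\cos\xi\ell_1-\phi(\ell_0)\cos\xi\ell_0=O(|\ell_1-\ell_0|)=O(Q^2)$. In the fifth, we used $\|\eta\|_{L^2(I_t)}\le C\xi^{-1}(1+\sqrt e)$.

Since $\xi^2|Q|^3\le2\delta e$, we also have $2\sigma\mathcal F\approx2\sigma\int\zeta H+\sigma\|G\|^2$. When we add this to (2.8), the terms $\int\zeta H$ cancel, because $2\sigma=\xi^2-\rho$. For $C_0$ large enough we obtain
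$$\mathcal F'+2\sigma\mathcal F\le-J(G)+C\delta e+\xi|b_k||Q| .$$
Multiply by $e^{2\sigma t}$ and integrate. This proves the claim, since $\mathcal F$ decays rapidly and $|\mathcal F(0)|\le C\mathcal D$. ∎

### 2.4. Coercivity

**Proposition 2.2.** *Let $\xi$ be admissible, $\omega\in\mathbb R$, $z=s+i\omega$, and $\theta=\min\{1,(\xi+|\omega|)/\xi^2\}$. Suppose that $g\in H^1(I;\mathbb C)$ satisfies $g(1)=\varepsilon g(0)$ and*
$$-g''-zg=-g(0)f_*+F,\qquad F\in H^{-1}(I).$$
*Then*
$$J(g)\ge c\,\theta^2|g|_\xi^2-C\theta^{-4}\frac{\xi^4}{|z|^2}|F|_*^2 .$$

*Proof.* The form $J$ is bounded with respect to $|\cdot|_\xi$, uniformly in $\xi$, and
$$J(g)=\|g'\|^2-s\|g\|^2+O(\xi^{-1/2}|g|_\xi^2).$$
By conjugation we may assume that $\omega\ge0$.

**High frequencies.** Let $\omega\ge\Omega\xi^2$ and $M=m\xi$ with $m\geq1$. The equation gives $|z|\,\|\Pi_Mg\|\le CM(|g|_\xi+|F|_*)$. Together with (2.6), this yields
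$$\xi\|g\|\le C\big(m^{-1/2}+m/\Omega\big)|g|_\xi+Cm\,\xi^2|z|^{-1}|F|_* .$$
Fix $m$ and then $\Omega$ so that the coefficient of $|g|_\xi$ is at most $1/4$. Then
$$\|g'\|^2-s\|g\|^2\ge|g|_\xi^2-2\xi^2\|g\|^2\ge\tfrac34|g|_\xi^2-C\xi^4|z|^{-2}|F|_*^2,$$
which suffices.

**Low frequencies.** Let $\omega\le\Omega\xi^2$, and write $\sqrt z=\alpha+i\beta$ with $\alpha>0$. Then $|z|\asymp\xi^2$, $\alpha\asymp\xi$ and $1+\beta\asymp\xi\theta$. Admissibility gives $\operatorname{dist}(\sqrt s,\pi\mathbb Z)\ge\pi/6$, so $|\lambda_j-z|\ge c\theta(\lambda_j+\xi^2)$ for all $j$. Hence
$$|r|_\xi\le C\theta^{-1}|r''+zr|_*\qquad(r\in H^1_0).\tag{2.9}$$

If $\beta\le\xi^{1/4}$, then $\alpha-\sqrt s=\beta^2/(\alpha+\sqrt s)$ is small, and $-\varepsilon\sin\alpha\ge1/4$. If $\beta>\xi^{1/4}$, then $\xi e^{-\beta}$ is small. In both cases $W=\varepsilon e^{i\sqrt z}$ satisfies $c\le|1+W|\le2$. The function
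$$\gamma(x)=\frac{e^{i\sqrt z\,x}+\varepsilon e^{i\sqrt z(1-x)}}{1+W}$$
solves $\gamma''+z\gamma=0$, with $\gamma(0)=1$ and $\gamma(1-x)=\varepsilon\gamma(x)$. It satisfies $|\gamma|_\xi^2\le C\xi^2/(1+\beta)$. In both cases, moreover,
$$\|\gamma'\|^2-s\|\gamma\|^2=-2\operatorname{Re}\gamma'(0)=2\,\frac{\beta(1-e^{-2\beta})-2\varepsilon\alpha e^{-\beta}\sin\alpha}{|1+W|^2}\ge c\,(\beta+\xi e^{-\beta}).$$
Since $|z-\xi^2|\ge\xi^2/3$, we have $|\sqrt z\pm\xi|\ge c\xi$. One integration by parts then gives $|\int_I\mu'\gamma'\cos\xi x\,dx|\le C$. Thus $J(\gamma)\ge c(\beta+\xi e^{-\beta})-C$.

Let $r_1\in H^1_0$ solve $-r_1''-zr_1=f_*''/z$, and set
$$g_1=\big(1-f_*(0)/z\big)\gamma+f_*/z+r_1 .$$
By (2.2), $g_1(0)=1$, $g_1(1)=\varepsilon$ and $-g_1''-zg_1=-f_*$. By (2.9), $|g_1-\gamma|_\xi\le C/\xi$, and so $J(g_1)\ge J(\gamma)-C$. Now $\beta+\xi e^{-\beta}\ge\max\{1+\beta,\log\xi\}$. For large $\xi$ we conclude that
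$$J(g_1)\ge c(1+\beta)\ge c\,\theta^2|g_1|_\xi^2 .$$
Finally, $g=g(0)g_1+r$ with $r\in H^1_0$ and $|r|_\xi\le C\theta^{-1}|F|_*$. Young's inequality gives $J(g)\ge c\theta^2|g|_\xi^2-C\theta^{-2}|r|_\xi^2$, which is the claim. ∎

### 2.5. The weighted estimate

**Proposition 2.3.** *Let $\xi$ be admissible. Take either*

*(a) $\Lambda=\xi$, or*

*(b) $\Lambda=\xi^2\tau$, where $Q$ and $v$ vanish for $t\ge\tau$.*

*There is $\Lambda_0$, depending only on $\mu$, such that if $\Lambda\ge\Lambda_0$ and $\xi\|Q\|_\infty\le\Lambda^{-22}$, then*
$$\xi\int_0^\infty e^{2\sigma t}Q^2\,dt\le2\mathcal E\le C\Lambda^{14}(\mathcal D+\mathcal L).$$

*Proof.* Let $\delta=\Lambda^{-22}$, and write $\hat g(\omega)=\int_0^\infty e^{(\sigma+i\omega)t}g(t)\,dt$. By (2.5), $\hat G(\omega)$ satisfies the hypotheses of Proposition 2.2 with $F=G(0,\cdot)-\widehat{pBv}$.

We first estimate $F$. Let $M=\xi\delta^{-2/3}$. Since $G_t=-(A-\rho)v-pBv$, we can write $pv=Z_t+W_1+W_2$, where
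$$Z=Q\,\Pi_MG-\tfrac12Q^2f,\qquad W_1=p(1-\Pi_M)G+pQ\,\Pi_MBv,\qquad W_2=Q\,\Pi_M(A-\rho)v .$$
From (2.6),
$$|BZ|_*\le C\big(|Q|\|G\|+Q^2/\xi\big)\le C\delta\xi^{-2}|G|_\xi,\qquad \xi^2|BZ(0)|_*^2\le C\mathcal D,$$
$$|BW_1|_*\le C\delta^{1/3}\xi^{-1}|p|\,|G|_\xi,\qquad |BW_2|_*\le C\delta^{1/3}|G|_\xi .$$
We have $\widehat{Z_t}=-Z(0)-(\sigma+i\omega)\hat Z$ and $|\sigma+i\omega|\le|z|$. For $Z$ and $W_2$ we use Parseval's identity. The remaining terms are bounded uniformly in $\omega$; in particular, $|\widehat{BW_1}|_*^2\le C\delta^{2/3}\xi^{-2}\mathcal E$ because $\|p\|_{L^2}\le1$. Since $\int_{\mathbb R}\xi^4|z|^{-2}d\omega\le C\xi^2$, we obtain
$$\int_{\mathbb R}\frac{\xi^4}{|z|^2}|F|_*^2\,d\omega\le C\big(\mathcal D+\delta^{2/3}\mathcal E\big).\tag{2.10}$$

We claim that
$$\int_{\mathbb R}J(\hat G)\,d\omega\ge c\Lambda^{-2}\mathcal E-C\Lambda^{12}\big(\mathcal D+\delta^{2/3}\mathcal E\big).\tag{2.11}$$
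In case (a) this follows from Proposition 2.2 and (2.10), because $\theta\ge1/\xi$.

In case (b) we have $|\hat G(\omega)|_\xi^2\le\tau\mathcal E$ for every $\omega$, while $\int|\hat G|_\xi^2\,d\omega=2\pi\mathcal E$. So the set $|\omega|\ge1/\tau$, on which $\theta\ge1/\Lambda$, carries at least $4\mathcal E$ of this integral. The set $|\omega|\le c_1\Lambda^{-2}/\tau$ contributes at most $Cc_1\Lambda^{-2}\mathcal E$ to $\int|J(\hat G)|$. Outside this last set, $\theta\ge c_1\Lambda^{-3}$, and we apply Proposition 2.2 and (2.10) there. A small fixed $c_1$ gives (2.11).

By Parseval's identity and Proposition 2.1, the left-hand side of (2.11) is at most $C(\mathcal D+\delta\mathcal E+\mathcal L)$. Since $\Lambda^{12}\delta^{2/3}=\Lambda^{-8/3}$, the error terms containing $\mathcal E$ are absorbed when $\Lambda$ is large. ∎

### 2.6. Flatness at the final time

**Proposition 2.4.** *If $p$ and $v$ vanish for $t\ge T>0$, then $Q(t)=O((T-t)^n)$ as $t\uparrow T$, for every $n$.*

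*Proof.* Constants in this proof may depend on the solution. Fix $n$, and let $\Lambda_j=2^j\Lambda_*$, with $\Lambda_*$ so large that $\sum\Lambda_j^{-1/2}\le1/4$. For small $\tau$ set
$$t_0=T-\tau,\qquad t_{j+1}=t_j+\tau\Lambda_j^{-1/2}.$$
We show by induction that, as long as $\Lambda_j\le n\log(1/\tau)$,
$$\sup_{t\ge t_j}|Q(t)|\le\Lambda_j^{-23}\sqrt\tau .\tag{2.12}$$
For $j=0$ this holds when $\tau$ is small, because $|Q|\le\sqrt\tau\,\|p\|_{L^2(T-\tau,T)}$ on $[t_0,T]$.

Assume (2.12), and move the origin of time to $t_j$. By Lemma A.1 and (2.7), both $G$ and $H$ have $L^2$ norm at most $C\tau^{3/4}$ at that time. There are at least $c\tau^{-1/2}$ admissible $\xi$ with $\Lambda=\xi^2\tau\in[\Lambda_j/4,\Lambda_j]$. By Bessel's inequality, one of them satisfies $|\int H(t_j,y)\sin\xi y\,dy|\le C\tau$. For this $\xi$ we have $\mathcal D\le C\tau^{3/2}$.

Since $\xi\ge\tau^{-1/2}$ and $e^{\Lambda}\le\tau^{-n}$, assumption (H) gives $\mathcal L\le\xi|b_k|e^{\Lambda}\tau^{3/2}\le\tau^{3/2}$ for small $\tau$. By (2.12), Proposition 2.3(b) applies and yields
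$$\int_{t_j}^\infty e^{2\sigma(t-t_j)}Q^2\,dt\le C\Lambda_j^{14}\tau^2 .$$
Using (2.4) and $\sigma\ge\Lambda_j/(16\tau)$, we deduce that
$$Q(t)^2\le C\Lambda_j^7\,\tau\exp\Big(-\frac{\Lambda_j(t-t_j)}{16\tau}\Big)\qquad(t\ge t_j).\tag{2.13}$$
Here $C$ does not depend on $j$, $\tau$ or $\Lambda_*$. If $\Lambda_*$ is large, this gives (2.12) for $j+1$.

Now apply (2.13) at $t=T-\tau/2$, with the last $j$ such that $\Lambda_j\le n\log(1/\tau)$. Then $t-t_j\ge\tau/4$, so $Q(t)^2\le Ce^{-\Lambda_j/128}\le C\tau^{n/256}$. As $n$ is arbitrary, the proof is complete. ∎

## 3. Main results

Let $h:[1,\infty)\to(0,\infty)$ be nonincreasing, with
$$\lambda h(\lambda)/\log\lambda\to\infty\qquad(\lambda\to\infty),\tag{3.1}$$
and let $\Theta$ be given by (1.2). The following theorems hold for both (Abs) and (Ref), with $\mu\in C^\infty([0,1])$.

**Theorem 3.1.** *Assume that $\mu(0)\neq0$, that $\Theta(\infty)=\infty$, and that*
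$$|b_k|\le Ce^{-\lambda_kh(\lambda_k)}\qquad(k\in\mathcal K).\tag{3.2}$$
*Then every solution with $p\in L^2(0,\infty)$, other than $(u,p)=(\psi,0)$, satisfies*
$$\limsup_{R\to\infty}\big(\mathcal T(R)-\Theta(R)\big)>-\infty .$$
*In particular, if $T>0$, $p\in L^2(0,T)$ and $u(T)=\psi(T)$, then $p=0$ and $u_0=\psi(0)$.*

**Theorem 3.2.** *Assume that $\mu(0)\ne0$ and that $b_k=0$ for all large $k\in\mathcal K$. If $p\in L^2(0,\infty)$ and $d(t)=O(e^{-\sigma t})$ for every $\sigma$, then $p=0$ and $u=\psi$.*

**Theorem 3.3.** *Assume that*
$$|b_k|\ge ce^{-\lambda_kh(\lambda_k)}\qquad(k\ge1).\tag{3.3}$$

*(i) If $\|v_x(0)\|$ is small enough, there is $p\in L^2(0,\infty)$ such that $\mathcal T(R)\le\Theta(R)+2$ for all $R\ge1$.*

*(ii) Suppose that $\Theta(\infty)<\infty$, and let $T>0$. If $\|v_x(0)\|$ is small enough, depending on $T$, there is $p\in L^2(0,T)$ such that $u(T)=\psi(T)$.*

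**Remark 3.4.** A preliminary free evolution makes $\|v_x\|$ small for every datum in case (Ref), and for every datum with $\langle u_0,\varphi_1\rangle=1$ in case (Abs). For these data, (i) holds with $2$ replaced by a constant depending on $u_0$, and (ii) holds for large $T$. By linearity in $u_0$, Theorems 3.1 and 3.2 for (Abs) also apply to every nonzero multiple of $\psi$.

Theorem 3.2 is optimal, since free solutions achieve arbitrarily large exponential rates. We make no claim of a lower bound when $\mu(0)=0$, and we do not treat the Neumann problem of [3].

### 3.1. Proof of Theorems 3.1 and 3.2

In both theorems (H) holds. Let $v$ be a rapidly decaying solution with $(v,p)\ne(0,0)$. By Section 2.2, $Q\not\equiv0$. Let $T=\sup\operatorname{supp}Q\in(0,\infty]$. Moving the origin of time forward, while keeping it before $T$, we may assume that $\|p\|_{L^2}\le1$ and $\|Q\|_{L^2}\le1$. Constants may now depend on the solution.

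**First step: a recursion between scales.** Define
$$V(\sigma)=\sigma^{-1}\log\|e^{\sigma t}Q\|_{L^2(0,\infty)} .$$
The function $\sigma V(\sigma)$ is convex and is nonpositive at $0$. Hence $V$ is nondecreasing, and it is a convex function of $1/\sigma$. Also $V(\sigma)\to T$ as $\sigma\to\infty$.

As the admissible $\xi$ have bounded gaps, we can choose admissible $\sigma_j$ with
$$2\sigma_j+\rho+1\le\sigma_{j+1}\le2\sigma_j+C\sqrt{\sigma_j}.$$
Set
$$V_j=V(\sigma_j),\qquad \Delta_j=V_{j+1}-V_j\ge0,\qquad r_j=\sigma_j^{-1}\log\sigma_j .$$
We only consider large $j$. Then $V_{j-1}\ge0$, and convexity gives $\Delta_{j-1}\le3\Delta_j$.

Fix $j$, and let $\xi=k\pi$ correspond to $\sigma=\sigma_j$. Put $t_0=V_{j-1}+100\,r_j$. Then
$$\|Q\|_{L^2(t_0,\infty)}\le e^{\sigma_{j-1}(V_{j-1}-t_0)}\le\sigma^{-33}.$$
By (2.4), $|Q|\le\xi^{-23}$ on $[t_0,\infty)$. We can therefore apply Proposition 2.3(a) with origin $t_0$, and $\mathcal D$ is bounded independently of $j$. We also have $\int_0^{t_0}e^{2\sigma(t-t_0)}Q^2\le1$, and the Cauchy–Schwarz inequality gives
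$$\int_{t_0}^\infty e^{2\sigma(t-t_0)}|Q|\,dt\le e^{(2\sigma+1)(V_{j+1}-t_0)} .$$
Combining these bounds, we obtain
$$e^{2\sigma\Delta_{j-1}}\le\sigma^C\Big(1+|b_k|\,e^{(2\sigma+1)(\Delta_{j-1}+\Delta_j)}\Big).$$
Hence there is a constant $C_1$ such that, for every large $j$,
$$\text{either}\quad\Delta_{j-1}\le C_1r_j\qquad\text{or}\qquad1\le\sigma_j^{C_1}|b_k|\,e^{(2\sigma_j+4)\Delta_j}.\tag{3.4}$$

**Second step: the first alternative fails infinitely often.** Suppose that it holds for all large $j$. Then $T<\infty$ and $T-V_j\le Cr_j$, that is,
$$\|e^{\sigma_jt}Q\|_{L^2}\ge\sigma_j^{-C}e^{\sigma_jT}.$$
But $p$ and $v$ vanish after $T$. By Proposition 2.4, the left-hand side is $O(\sigma_j^{-n}e^{\sigma_jT})$ for every $n$. This is a contradiction.

Under the assumptions of Theorem 3.2, the second alternative in (3.4) is impossible for large $j$. This proves Theorem 3.2.

**Iterative step.** Assume (3.2). Since $2\sigma_j\le\lambda_k\le\sigma_{j+1}$ and $h$ is bounded and nonincreasing, the second alternative implies that
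$$\Delta_j\ge h(\sigma_{j+1})-Cr_j .\tag{3.5}$$
By (3.1), the right-hand side exceeds $C_1r_{j+1}$ when $j$ is large. So once the first alternative fails at a large index, it fails at all later ones, and (3.5) holds for all large $j$. Moreover,
$$\Theta(\sigma_{j+2})-\Theta(\sigma_{j+1})\le h(\sigma_{j+1})\log_2\frac{\sigma_{j+2}}{\sigma_{j+1}}\le h(\sigma_{j+1})+C\sigma_j^{-1/2}.$$
Summing over $j$, we get $V_j\ge\Theta(\sigma_j)-C$. We now use (2.3) and return to the original origin of time, which can only increase the weighted norm. For all large $j$,
$$\|e^{\sigma_jt}v\|_{L^2(0,\infty;L^2)}\ge e^{\sigma_j(\Theta(\sigma_j)-C_2)}.\tag{3.6}$$

**Conclusion.** Suppose that some solution other than $(\psi,0)$ has $\mathcal T(R)-\Theta(R)\to-\infty$. Since $\Theta(R)\le h(1)\log_2R$, it decays rapidly, so (3.6) holds.

Given $L>0$, take $\sigma$ large and set $t_1=\Theta(\sigma)-L>0$. For $t\ge0$ we have $\Theta(\sigma2^{t/h(1)})\le\Theta(\sigma)+t$. Therefore
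$$d(t_1+t)\le\exp\big(-\sigma2^{t/h(1)}\big).$$
As $v$ is bounded, it follows that $\|e^{\sigma t}v\|_{L^2(0,\infty;L^2)}\le e^{\sigma(\Theta(\sigma)-L+C_3)}$ for all large $\sigma$, with $C_3$ independent of $L$. This contradicts (3.6) when $L>C_2+C_3$.

Finally, if $u(T)=\psi(T)$, extend $p$ by zero. Then $\mathcal T(R)\le T$ for all $R$, while $\Theta(R)\to\infty$. So $(u,p)=(\psi,0)$. ∎

### 3.2. Proof of Theorem 3.3

We use the classical cost estimate for boundary null control of the heat equation [9, 14], in the following form. For $0<\tau\le1$ and $m\in\ell^2$, there is $q\in L^2(0,\tau)$ such that
$$\int_0^\tau e^{\lambda_kt}q(t)\,dt=m_k\quad(k\ge1),\qquad\|q\|_{L^2}\le e^{C/\tau}\|m\|_{\ell^2}.$$

**First step: the linear cost.** Consider $y'+(A-\rho)y+pf=0$. Let it evolve freely for a time $T'\le h(1)$, and then solve the moment problem on an interval of length $\tau$. By (3.3), this steers $y(0)$ to zero in time $T'+\tau$, with
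$$\|p\|_{L^2}\le Ce^{C/\tau}\sup_ke^{\lambda_k(h(\lambda_k)-T')}\,\|y(0)\| .\tag{3.7}$$
For $j\ge1$ take $T'=h(2^j)$ and $\tau=j^{-2}$. We have
$$\sup_{\lambda\ge1}\lambda\big(h(\lambda)-h(2^j)\big)\le\kappa_j:=\sum_{i=0}^{j-1}2^{i+1}\big(h(2^i)-h(2^{i+1})\big),\qquad\sum_{j\geq1}2^{-j}\kappa_j\le2h(1).$$
So in time $T_j=h(2^j)+j^{-2}$ the cost is at most $N_j=e^{Cj^2+\kappa_j}$, and $\sum2^{-j}\log N_j<\infty$.

**Iterative step.** On an interval of length $T_j$, starting from a state $v_j$, apply to (2.1) the linear control just constructed. If $\|p\|_{L^2}\le1$, the energy estimates of [3, Propositions 2.5 and 2.6] (multiply the equations for $v$ and $v-y$ by $Av$ and $A(v-y)$) give
$$\sup_t\|v_x\|\le C\big(\|\partial_xv_j\|+\|p\|_{L^2}\big),\qquad\|\partial_xv_{j+1}\|\le C\|p\|_{L^2}\sup_t\|v_x\|,$$
where $v_{j+1}$ is the final state. Put
$$a_j=\log(CN_j^2),\qquad l_j=2^j\Big(1+\sum_{i\ge j}2^{-i}a_i\Big),$$
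with $C$ large. Then $l_j-a_j\ge2^j$ and $2l_j-a_j\ge l_{j+1}$. Suppose that $\|\partial_xv_j\|\le e^{-l_j}$. Then on this interval $\|p\|_{L^2}$ and $\sup d$ are at most $e^{-2^j}$, and $\|\partial_xv_{j+1}\|\le e^{-l_{j+1}}$.

If we start at $j=1$, the $j$-th interval begins at time $\sum_{i<j}T_i\le\Theta(2^{j-1})+2$. Choosing $j$ with $2^{j-1}\le R<2^j$ proves (i). If $\Theta(\infty)<\infty$, we start at an index $j_0$ with $\sum_{j\ge j_0}T_j\le T$, and this proves (ii). Whenever the intervals accumulate at a finite time, $v$ vanishes at that time and we set $p=0$ afterwards. ∎

## 4. Applications

### 4.1. Drifts with a prescribed speed limit

Every nonincreasing $h$ satisfying (3.1) is realized by a smooth profile of the form
$$\mu(x)=1+\sum_{j\ge1}c_j\sin2j\pi x .$$

In case (Ref), take $c_j=e^{-\lambda_{2j}h(\lambda_{2j})}$. Then $b_{2j}=c_j/\sqrt2$, and $b_k=2\sqrt2/(k\pi)$ for odd $k$.

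In case (Abs), take
$$c_j=\sum_{k\text{ odd},\ k>2j}k^{-1}e^{-\lambda_kh(\lambda_k)} .$$
With $c_0=0$, a direct computation gives
$$b_{2j+1}=\frac{2j+1}{2\sqrt2}(c_j-c_{j+1}),\qquad b_k=\frac{2\sqrt2\,k}{\pi(k^2-1)}\quad(k\text{ even}).$$
In both cases $\mu(0)=1$, and (3.2) and (3.3) hold together.

**Corollary 4.1.** *Let $\mu$ be the profile above for $h(\lambda)=(1+\log\lambda)^{-a}$, with $a>0$. The linearized system is null controllable in every time.*

*(i) If $a>1$, equation (1.1) is locally exactly controllable to $\psi$ in every time.*

*(ii) If $a\le1$, no initial state other than $\psi(0)$ can be steered to $\psi$, in any time, by any square-integrable control.*

*Proof.* Since $h\to0$, the supremum in (3.7) is finite for every $T'>0$. Moreover, $\Theta(\infty)<\infty$ exactly when $a>1$. Apply Theorems 3.1 and 3.3. ∎

In case (Abs), the profiles in (ii) satisfy every assumption of [3, Theorem 3.1] except the bound on the cost. For $a=1$ we have $\Theta(R)=\log_2(1+\log R)$, so the best rate of approach is $\exp(-\exp(c\,2^t))$.

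**Corollary 4.2.** *Let $\mu$ be the profile above for a constant $h\equiv T_0>0$. Every initial state with $\|v_x(0)\|$ small enough admits a control $p\in L^2(0,\infty)$ such that*
$$d(t)\le\exp\big(-2^{(t-2)/T_0}\big)\qquad(t\ge2).$$
*No solution with $p\in L^2(0,\infty)$, other than $(\psi,0)$, satisfies $2^{-t/T_0}\log(1/d(t))\to\infty$.*

*Proof.* Apply Theorems 3.1 and 3.3 with $\Theta(R)=T_0\log_2R$. ∎

Doubly exponential stabilization was obtained in [1] for bounded control operators. For these drifts, Corollary 4.2 shows that a doubly exponential rate is the best possible, and it identifies the exponent.

### 4.2. A Brownian particle under a uniform force

Let $\mu\equiv1$. In a moving frame, (1.1) describes Brownian motion in a rigidly shaken box. Theorem 3.2 applies to both kinds of walls. This contrasts with a quantum particle in a moving box, which is locally controllable near its eigenstates in large time [4].

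With reflecting walls, a constant control $p\equiv\kappa\neq0$ has the equilibrium $u_\kappa=\kappa e^{\kappa x}/(e^\kappa-1)$, and $\kappa=0$ gives the uniform density.

**Corollary 4.3.** *Consider (Ref) with $\mu\equiv1$ and square-integrable controls. For each $\kappa\ne0$, every initial state can be steered exactly to $u_\kappa$ in finite time. The uniform density cannot be reached from any other initial state.*

*Proof.* The second assertion follows from Theorem 3.2. For the first, note that $e^{-\kappa x/2}\int_0^x(u-u_\kappa)$ solves (2.1) with control $p-\kappa$ and
$$\rho=-\kappa^2/4,\qquad B=\partial_x+\kappa/2,\qquad f=e^{-\kappa x/2}u_\kappa .$$
The coefficients $b_k$ are a nonzero multiple of
$$\frac{k\pi\,\big(1-(-1)^ke^{\kappa/2}\big)}{\kappa^2/4+\lambda_k},$$
so $|b_k|\ge c/k$. The proof of Theorem 3.3 uses only that $\rho\le\pi^2$, that $B:H^1_0\to L^2$ is bounded, and that $f\in L^2$ satisfies (3.3). It therefore applies here with $h(\lambda)=\lambda^{-1/2}$, once the constant control $p\equiv\kappa$ has brought the state close enough to $u_\kappa$. ∎

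## Appendix A

**Lemma A.1.** *In the setting of Section 2.2, suppose that $p$ and $v$ vanish for $t\ge T>0$. Then $\|G(t)\|=O((T-t)^{3/4})$ as $t\uparrow T$.*

*Proof.* Set
$$m(\tau)=\sup_{[T-\tau,T]}\|G\|+\|v_x\|_{L^2(T-\tau,T;L^2)},\qquad \pi_\tau=\|p\|_{L^2(T-2\tau,T)} .$$
On $[T-2\tau,T]$ we have $|Q|\le\sqrt{2\tau}$, and the $L^1L^2$ norm of $pBv$ is at most $C\pi_\tau m(2\tau)$. Let $M=L\tau^{-1/2}$ with $L$ large, and write $\Pi=\Pi_M$. Since $|b_j|\le C/j$,
$$\|(1-\Pi)f\|\le CM^{-1/2},\qquad\|A^{1/2}\Pi f\|\le CM^{1/2},\qquad\|A\Pi f\|\le CM^{3/2}.$$

We estimate the high modes forward in time. The function $y=(1-\Pi)v$ solves
$$y'+(A-\rho)y=-p(1-\Pi)(Bv+f).$$
The source has $L^1L^2$ norm at most $C(\pi_\tau m(2\tau)+\tau^{3/4})$, and $\|y(T-2\tau)\|\le m(2\tau)+C\tau^{3/4}$. On these modes $A-\rho\ge A/2\ge M^2/2$. Duhamel's formula on $[T-2\tau,T-\tau]$, followed by the energy estimate on $[T-\tau,T]$, gives
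$$\sup_{[T-\tau,T]}\|(1-\Pi)G\|+\|y_x\|_{L^2(T-\tau,T;L^2)}\le C\big(e^{-L^2/2}+\pi_\tau\big)m(2\tau)+C\tau^{3/4},$$
with $C$ independent of $L$.

We estimate the low modes backward in time. They satisfy
$$(\Pi G)'+(A-\rho)\Pi G=Q(A-\rho)\Pi f-p\,\Pi Bv,\qquad\Pi G(T)=0 .$$
On $[T-\tau,T]$ the backward propagator has norm at most $e^{L^2}$. Also $\|(\Pi v)_x\|\le M\|\Pi G\|+C|Q|M^{1/2}$. Hence
$$\sup_{[T-\tau,T]}\|\Pi G\|+\|(\Pi v)_x\|_{L^2(T-\tau,T;L^2)}\le C_L\big(\pi_\tau m(2\tau)+\tau^{3/4}\big).$$

Fix $L$ large. Since $\pi_\tau\to0$, we obtain $m(\tau)\le\frac12m(2\tau)+C\tau^{3/4}$ for all small $\tau$. As $2^{3/4}<2$, iteration gives $m(\tau)=O(\tau^{3/4})$. ∎

## References

[1] F. Alabau-Boussouira, P. Cannarsa, C. Urbani, *Superexponential stabilizability of evolution equations of parabolic type via bilinear control*, J. Evol. Equ. 21 (2021).

[2] F. Alabau-Boussouira, P. Cannarsa, C. Urbani, *Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control*, NoDEA 29 (2022).

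[3] F. Alabau-Boussouira, P. Cannarsa, C. Urbani, *Bilinear control of evolution equations with unbounded lower order terms. Application to the Fokker–Planck equation*, arXiv:2303.04465.

[4] K. Beauchard, J.-M. Coron, *Controllability of a quantum particle in a moving potential well*, J. Funct. Anal. 232 (2006).

[5] K. Beauchard, F. Marbach, *Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations*, J. Math. Pures Appl. 136 (2020).

[6] J.-M. Coron, A. Koenig, H.-M. Nguyen, *On the small-time local controllability of a KdV system for critical lengths*, J. Eur. Math. Soc. 26 (2024).

[7] S. Dolecki, *Observability for the one-dimensional heat equation*, Studia Math. 48 (1973).

[8] M. Duprez, P. Lissy, *Bilinear local controllability to the trajectories of the Fokker–Planck equation with a localized control*, arXiv:1909.02831.

[9] H. O. Fattorini, D. L. Russell, *Exact controllability theorems for linear parabolic equations in one space dimension*, Arch. Rational Mech. Anal. 43 (1971).

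[10] Y. Liu, T. Takahashi, M. Tucsnak, *Single input controllability of a simplified fluid-structure interaction model*, ESAIM Control Optim. Calc. Var. 19 (2013).

[11] F. Marbach, *An obstruction to small time local null controllability for a viscous Burgers' equation*, Ann. Sci. Éc. Norm. Supér. 51 (2018).

[12] F. Marbach, *Time-iteration methods for controllability*, arXiv:2602.19272.

[13] H.-M. Nguyen, M.-N. Tran, *On the local null controllability of a viscous Burgers' system in finite time*, arXiv:2507.07442.

[14] G. Tenenbaum, M. Tucsnak, *New blow-up rates for fast controls of Schrödinger and heat equations*, J. Differential Equations 243 (2007).
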